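\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\allowdisplaybreaks

\title{The Regret Region of Distributed Associative Memory\\ over Capacity-Limited Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a distributed associative memory, each agent of a network learns online to recall its own weighted mixture of the agents' key--value streams. We determine which vectors of per-agent regrets are achievable against an adaptive adversary when links have finite capacity. For linear and normalized attention, the answer is a single cut condition. It is tight up to polylogarithmic factors for every graph, weight matrix and horizon, and for all link capacities of at least one bit per key entry. The converse holds for arbitrary randomized, interactive and coded protocols. It shows that agents with low regret must stabilize an unstable dynamical system across the network. The matching protocol only samples data and forwards it along random trees.
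\end{abstract}

\section{Introduction}

An \emph{associative memory} (AM) maps keys to the values that were observed with them. Many attention layers can be described as AMs that are trained during inference by online minimization of a retrieval loss \cite{wsf,zhong}. Table~\ref{tab} lists the usual losses.

Wang, Zecchin and Simeone \cite{dam} introduced \emph{distributed associative memory} (DAM), in which each agent must also recall data seen by other agents, with prescribed weights. They obtained sublinear regret by exchanging memories and gradients over routing trees. Their follow-up \cite{ddam} treats dynamic regret and optimizes the trees for delay. These are upper bounds for one family of protocols, whose link loads can grow with the number of agents. They leave open the basic question: \emph{given a network and the interests of its agents, how well can the agents memorize?}

Agents with different interests compete for links, while agents with overlapping interests can share transmissions. The answer is therefore a region of achievable regret vectors. It could also depend on how relays aggregate or code their inputs, as in network function computation, where cut-set bounds are not tight in general \cite{afkz}. We show that a cut condition nevertheless describes the region.

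Our contributions are the following.
\begin{itemize}
\item We formulate DAM over links that carry finitely many bits, and define an explicit cut parameter $\gamma$ that accounts jointly for distance, congestion and overlap of interests (Sec.~\ref{sec:ps} and Sec.~\ref{sec:cut}).
\item We give a protocol, \emph{DAM via sampled multicast gradient descent} (DAM-SMGD), that attains every regret vector allowed by $\gamma$, up to polylogarithmic factors (Theorem~\ref{th:ach}).
\item We prove a matching converse for all protocols on every instance (Theorem~\ref{th:conv}). Hence, for linear and normalized attention, gossip, aggregation, interaction and network coding can improve on sampling and forwarding by at most a polylogarithmic factor.
\end{itemize}

\begin{table}[t]
\centering
\caption{Retrieval losses from \cite{dam}, and the bounds proved here on the minimax regret of the worst agent, up to polylogarithmic factors. Here $\gamma=\gamma(\mb 1)$ is defined in \eqref{eq:gamma}, and the binary gate $\boldsymbol\psi$ is part of the data. If a feature map is used, $\mb k$ denotes the feature vector.}
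\label{tab}
\smallskip
\begin{tabular}{l|c|c|c}
\hline
Model & $f(\mb X)$ & Lower & Upper\\ \hline\hline
Linear attention & $-\langle\mb{Xk},\mb v\rangle$ & $\gamma\sqrt T$ & $\gamma\sqrt T$\\
Gated attention & $-\langle\mb{Xk},\mb v\rangle+\frac12\|\mathrm{diag}(\sqrt{1-\boldsymbol\psi})\mb X\|^2$ & $\gamma\sqrt T$ & $\gamma\sqrt T$\\
Normalized attention & $-\langle\mb{Xk},\mb v\rangle+\frac12\|\mb X\|^2$ & $\gamma^2$ & $\gamma^2$\\
DeltaNet & $\frac12\|\mb{Xk}-\mb v\|^2$ & $\gamma^2$ & $\gamma\sqrt T$\\ \hline
\end{tabular}
\end{table}

\section{Problem Setting}\label{sec:ps}

The agents $\mc N=\{1,\dots,N\}$ are the vertices of a connected undirected graph $\mc G=(\mc N,\mc E)$. Link $e$ has an integer capacity $b_e\ge1$. A row-stochastic matrix $\mb W=[w_{n,m}]$ specifies the interest of agent $n$ in the data of agent $m$. Values have dimension $d$, and keys have dimension $d_k\le d$. These parameters and the horizon $T$ are known to all agents, and $N,T,d\ge2$. All norms are Euclidean or Frobenius. We write
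\[
\Lambda=\lceil\log_2(NTd)\rceil ,
\]
and the symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\Lambda$.

Each step $t=1,\dots,T$ has three stages.
\begin{enumerate}
\item Every agent $n$ outputs a memory $\mb X_{n,t}\in\mc X$.
\item An adversary, who has seen all outputs up to and including step $t$, gives every agent $m$ a pair $(\mb k_{m,t},\mb v_{m,t})$. This pair defines the loss $f_{m,t}$.
\item A string of $b_e$ bits is sent in each direction of each link $e$, and arrives before step $t+1$.
\end{enumerate}
A \emph{protocol} lets the outputs and messages of an agent be arbitrary measurable functions of what it has observed and of private or shared randomness. The regret of agent $n$ is
\begin{equation}
\Reg_n(T)=\max_{\mb U\in\mc X}\sum_{t=1}^T\sum_{m\in\mc N}w_{n,m}\big(f_{m,t}(\mb X_{n,t})-f_{m,t}(\mb U)\big).
\end{equation}
The network regret of \cite{dam} is the sum of these $N$ quantities. We study the whole vector.

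The upper bound uses the following assumptions, of which the first three are those of \cite{dam}.
\begin{itemize}
\item[(i)] The losses are convex.
\item[(ii)] The set $\mc X$ is closed and convex, with diameter $B$.
\item[(iii)] The gradients have norm at most $L$ on $\mc X$.
\item[(iv)] There is an integer $q\le d$, with $b_e\ge d/q$ for all $e$, such that each data pair can be encoded in $q$ \emph{packets} of at most $\kappa\Lambda d/q$ bits each. Here $\kappa$ is an integer constant. Packet $a$ of agent $m$ at step $t$ determines a map $\mb G^a_{m,t}$ on $\mc X$, and for all $\mb X\in\mc X$,
\[
\sum_{a=1}^q\|\mb G^a_{m,t}(\mb X)\|^2\le L^2,\qquad
\Big\|\sum_{a=1}^q\mb G^a_{m,t}(\mb X)-\nabla f_{m,t}(\mb X)\Big\|\le \frac LT .
\]
\end{itemize}

Whenever we refer to a model in Table~\ref{tab}, the set $\mc X$ is the unit ball of $\mathbb R^{d\times d_k}$ and $\|\mb k\|,\|\mb v\|\le1$. These models satisfy (i)--(iv) with $B=L=2$ and an absolute constant $\kappa$ as soon as $b_e\ge d_k$. Indeed, row $j$ of the gradient depends on the data only through $\mb k$, $v_j$ and $\psi_j$. We may thus take $q=\lceil d/d_k\rceil$ and let each packet describe at most $d_k$ rows, with all numbers rounded toward zero to $O(\Lambda)$ bits. For vector memories ($d_k=1$), the capacities are unrestricted.

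\section{Preliminaries}

This section reviews the closest results and the earlier ideas used in our proofs.

\subsection{Tree-Based and Consensus DAM}

In the protocol of \cite{dam,ddam}, every agent sends its memory in every step to the agents it is interested in, and receives their gradients. The regret is $O(\sqrt T)$, with a factor that depends on the round-trip delays.

Lower bounds are available in the consensus case $\mb W=\mb{11}^\top/N$, for arbitrary convex losses. If the gossip matrix has spectral gap $\alpha$, the optimal per-agent regret is $\alpha^{-1/4}\sqrt T$ up to logarithms \cite{wan}. With a compressor of quality $\omega$, it is $\omega^{-1/2}\alpha^{-1/4}\sqrt T$ \cite{yang1,yang2}. These rates are optimal in the worst case over graphs and compressors with the given parameters. They do not determine the regret on a given network with given bit budgets, and they involve no competition between objectives. Bandwidth limits have also been studied for joint regret, with one active agent per step \cite{hhe}, and for offline stochastic optimization \cite{tyurin}.

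\subsection{Cuts, Anchors and Data Rates}

Haeupler, Wajc and Zuzic \cite{hwz}, building on \cite{dassarma}, introduced \emph{moving cuts} and showed that they determine the completion time of multiple unicasts up to polylogarithmic factors. Multi-source multicast throughput is studied in \cite{bh}. In those problems the messages to be delivered are prescribed. In DAM, no particular message has to be delivered, and an agent cares only about a weighted sum. We take from \cite{hwz} the notion of a moving cut, its simulation argument, and the plan of extracting cuts from dual prices. We also use low-diameter decompositions \cite{ls} and frame-based random scheduling in the manner of \cite{lmr}.

Regularizing a delayed update toward several past iterates is an idea from \cite{banker,mao}. Our update is a dyadic version of it. For strongly convex losses we restart on doubling epochs, as in \cite{hk}. Our adversary plays orthogonally to the learner, as in \cite{abrt}. Comparing volume growth with a bit budget is the argument behind the data-rate theorem of networked control \cite{ne,tm}. The new step in the converse is to build, from $\mb W$ and a cut, a system that expands at the right rate whenever regret is not accumulating.

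\section{Proposed Method}

\subsection{The Cut Condition}\label{sec:cut}

A \emph{moving cut} is a triple $(\ell,h,\mc R)$. It consists of integer link lengths $\ell_e\ge1$, a duration $h\in\{1,\dots,T\}$ and a nonempty set of receivers $\mc R\subseteq\mc N$. Its \emph{capacity} and its \emph{far side} are
\[
\capa(\ell)=\frac1d\sum_{e\in\mc E}b_e(\ell_e-1),\qquad
\mc S=\big\{m:\max\{1,\dist_\ell(m,\mc R)\}\ge h\big\},
\]
where $\dist_\ell$ is the shortest-path distance. During $h$ steps, the outputs of the receivers can depend on at most $d\cdot\capa(\ell)$ bits about the fresh data of $\mc S$. For a vector $\mb r\in(0,\infty)^N$ of regret targets, define
\begin{equation}\label{eq:gamma}
\boxed{\;\gamma(\mb r)=\max_{(\ell,h,\mc R)}\ \frac{\sqrt h}{|\mc R|+\capa(\ell)}\ \sum_{m\in\mc S}\ \max_{n\in\mc R}\frac{w_{n,m}}{r_n}\;}
\end{equation}
The \emph{cut condition} is $\gamma(\mb r)\le1$. A source is counted once, however many receivers want its data. Since lengths can be truncated at $T$, the condition is a finite system of linear inequalities in the variables $1/r_n$. We have $\gamma(c\mb r)=\gamma(\mb r)/c$. The cut with $\ell\equiv1$, $h=1$ and $\mc R=\{n\}$ gives $\gamma(\mb r)\ge1/r_n$.

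\subsection{Protocol}

DAM-SMGD splits the interests of each agent among \emph{levels} $i=0,\dots,\lfloor\log_4T\rfloor$. Higher levels are served more slowly and carry less weight. Put $\varepsilon_i=576\Lambda^22^{-i}$. The next lemma turns the cut condition into routes, which are fixed before the first step.

\begin{lemma}\label{lem:trees}
Suppose that $\gamma(\mb r)\le1$. For every level $i$ there are weights $w^i_{n,m}\ge0$ and random trees $\mc T^i_m\subseteq\mc G$, rooted at $m$ and taking at most $N^2$ values each, such that, with $p^i_{n,m}=\Pr(n\in\mc T^i_m)$:
\begin{itemize}
\item[(a)] $\mc T^i_m$ has depth at most $16\Lambda^24^i$;
\item[(b)] $\sum_m\Pr(e\in\mc T^i_m)\le\Lambda4^ib_e/d$ for every link $e$;
\item[(c)] $w^i_{n,m}\le r_n\varepsilon_ip^i_{n,m}$ and $\sum_mw^i_{n,m}\le r_n\varepsilon_i$;
\item[(d)] $\sum_iw^i_{n,m}\le w_{n,m}$ and $\sum_m\big(w_{n,m}-\sum_iw^i_{n,m}\big)\le r_n\varepsilon_0/\sqrt T$.
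\end{itemize}
\end{lemma}
\begin{proof} See Appendix~\ref{app:trees}. \end{proof}

Time is divided into \emph{frames} of $F=12(\kappa+7)\Lambda^2$ steps. Independently for each of its packets and each level $i$, agent $m$ launches the packet with probability $\pi_i=4^{-i}/(F\Lambda)$ along a fresh sample of $\mc T^i_m$. A header of at most $7\Lambda$ bits identifies the source, step, packet, level and tree. A packet launched in frame $f$ crosses the tree links at depth $j$ in frame $f+j$. Packets that do not fit on a link are dropped. Otherwise, a level-$i$ packet from step $s$ reaches its whole tree before step $s+\Delta_i$, where $\Delta_i=F(16\Lambda^24^i+1)$.

Agent $n$ forms the estimates
\begin{equation}\label{eq:est}
\widehat{\mb G}^i_{n,s}=\sum_{(m,a)}\frac{w^i_{n,m}}{\pi_ip^i_{n,m}}\,\mb G^a_{m,s}(\mb X_{n,s}),
\end{equation}
where the sum is over the level-$i$ packets of step $s$ that it has received or launched. We set $\widehat{\mb G}^i_{n,s}=\mb 0$ for $s\le0$. Let $\mc J_t=\{j\ge0:2^j\text{ divides }t\}$. Starting from any $\mb X_{n,0}\in\mc X$, the agent outputs
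\begin{equation}\label{eq:upd}
\mb X_{n,t}=\Pi_{\mc X}\Bigg[\frac1{|\mc J_t|}\Bigg(\sum_{j\in\mc J_t}\mb X_{n,t-2^j}-\eta_n\sum_i\widehat{\mb G}^i_{n,t-\Delta_i}\Bigg)\Bigg],
\end{equation}
where $\Pi_{\mc X}$ is the Euclidean projection. Because of the anchors $\mb X_{n,t-2^j}$, a level of weight $w$ and delay $\Delta$ costs only $\widetilde O(w\sqrt{\Delta T})$, whatever the other levels do.

For strongly convex losses, the update is restarted at steps $2,4,8,\dots$. A restart resets the clock in \eqref{eq:upd}, discards the estimates for earlier steps, and takes the average output of the preceding epoch as its initial point. The learning rates are given in Appendix~\ref{app:ach}. Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[t]
\caption{DAM-SMGD (at agent $n$)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE the trees and weights of Lemma~\ref{lem:trees}, and the learning rate $\eta_n$
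\FOR{$t=1,\dots,T$}
\STATE Compute the estimates \eqref{eq:est} that are due, and output $\mb X_{n,t}$ by \eqref{eq:upd}
\STATE Observe $(\mb k_{n,t},\mb v_{n,t})$ and encode it in $q$ packets
\STATE For each packet and level $i$, launch it with probability $\pi_i$ on a sample of $\mc T^i_n$
\STATE Transmit the next $b_e$ bits scheduled for the current frame on each incident link $e$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

The cut condition is sufficient.

\begin{theorem}\label{th:ach}
Assume (i)--(iv) and $\gamma(\mb r)\le1$. Against every adversary, DAM-SMGD satisfies
\[
\E\,\Reg_n(T)\le C\,BL\,\Lambda^6\,r_n\sqrt T\qquad\text{for all }n\in\mc N .
\]
If the losses are $\mu$-strongly convex, its restarted version satisfies
\[
\E\,\Reg_n(T)\le C\,\frac{L^2}{\mu}\,\Lambda^{12}\,r_n^2\qquad\text{for all }n\in\mc N .
\]
The constant $C$ depends only on $\kappa$.
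\end{theorem}
\begin{proof} See Appendix~\ref{app:ach}. \end{proof}

It is also necessary, for arbitrary capacities.

\begin{theorem}\label{th:conv}
There is an absolute constant $c>0$ such that the following holds for every instance, every $\mb r$ and every protocol. For linear attention, there are an adversary and an agent $n$ with
\[
\E\,\Reg_n(T)\ge c\,\Lambda^{-3/2}\,\gamma(\mb r)\,r_n\sqrt T .
\]
For normalized attention and for DeltaNet, there are an adversary and an agent $n$ with
\[
\E\,\Reg_n(T)\ge c\,\Lambda^{-3}\,\gamma(\mb r)^2\,r_n^2 .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:conv}. \end{proof}

For a deterministic protocol, fixing the adversary's randomness gives a fixed data sequence with the same lower bound. Gated attention contains linear attention, so it inherits the first bound. Together, the two theorems give our main result.

\begin{corollary}[Regret region]\label{cor:region}
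Let $b_e\ge d_k$ for all $e$. For linear attention, let $\mc A$ be the set of vectors $\mb r$ for which some protocol guarantees $\E\,\Reg_n(T)\le r_n\sqrt T$ for all agents and all adversaries. Then, for absolute constants $c,C>0$,
\[
\{\mb r:\gamma(\mb r)\le c\Lambda^{-6}\}\ \subseteq\ \mc A\ \subseteq\ \{\mb r:\gamma(\mb r)\le C\Lambda^{3/2}\}.
\]
The same inclusions hold for normalized attention, with $r_n^2$ in place of $r_n\sqrt T$. In particular, the minimax regret of the worst agent is $\widetilde\Theta(\gamma(\mb 1)\sqrt T)$ in the first model and $\widetilde\Theta(\gamma(\mb 1)^2)$ in the second.
\end{corollary}
\begin{proof}
For the first inclusion, apply Theorem~\ref{th:ach} to the vector $\gamma(\mb r)\mb r$. The second follows from Theorem~\ref{th:conv}.
\end{proof}

\section{The Price of Personalization}

To illustrate the characterization, let
\[
K(\mb W)=\sum_m\max_nw_{n,m}\in[1,N].
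\]
This is an effective number of distinct interests. It equals $1$ for consensus and $N$ for a permutation matrix.

\begin{corollary}\label{cor:ex}
Suppose that all links have capacity $b\ge d_k$.
\begin{itemize}
\item[(a)] If $\mc G$ has diameter $D$, then $\gamma(\mb 1)^2\le2D+K(\mb W)d/b$. Hence, in every model of Table~\ref{tab}, all agents can simultaneously have regret $\widetilde O\big(\sqrt{(D+K(\mb W)d/b)\,T}\big)$.
\item[(b)] Let $\mc G$ consist of two cliques of size $N/2$ joined by one link. Let each agent give weight $1/s$ to $s$ agents of the other clique, with every agent chosen exactly $s$ times. If $b\le d$ and $T\ge Nd/(sb)$, the minimax regret of the worst agent is $\widetilde\Theta\big(\sqrt{NdT/(sb)}\big)$ for linear attention and $\widetilde\Theta(Nd/(sb))$ for normalized attention.
\end{itemize}
\end{corollary}
\begin{proof} See Appendix~\ref{app:ex}. \end{proof}

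\noindent\textbf{Impact of congestion.} All distances in (b) are at most three, yet for $s=1$ the regret of linear attention grows as $\sqrt N$. No function of the delays alone can describe this effect.

\smallskip
\noindent\textbf{Impact of the weight matrix.} The regret in (b) \emph{decreases} as agents become interested in more sources. This holds even when $\mb W$ is invertible, in which case computing all weighted sums exactly would require every stream to cross the bridge.

\section{Conclusion}

For linear and normalized attention, the moving cuts \eqref{eq:gamma} determine the regret region of DAM up to polylogarithmic factors, and sampled multicast attains it. We have not optimized the constants or the powers of $\Lambda$.

The result has three limits. First, the converse concerns per-agent guarantees against an adversary who sees the current memories. It does not cover randomized protocols facing an oblivious adversary, or the summed regret, in which negative terms may offset positive ones. Second, the protocol relies on the short descriptions in assumption (iv), so it does not cover losses available only through a gradient oracle. Third, the two bounds for DeltaNet do not match.

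\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma \ref{lem:trees}}\label{app:trees}

The lemma follows by iterating a statement about one level.

\medskip\noindent\textbf{Claim.} \emph{Let $\gamma(\mb r)\le1$, $h\in\{1,\dots,T\}$ and $\varepsilon=576\Lambda^2/\sqrt h$. Let $a_{n,m}\ge0$ satisfy $\varepsilon a_{n,m}\le w_{n,m}/r_n$ and $\sum_ma_{n,m}\le1$. Then there are random trees $\mc T_m$, rooted at $m$ and of depth at most $16\Lambda^2h$, such that for all $n$ and $e$,}
\begin{equation}\label{eq:claim}
\sum_m\big(a_{n,m}-\Pr(n\in\mc T_m)\big)_+\le\frac12,\qquad
\sum_m\Pr(e\in\mc T_m)\le\frac{\Lambda hb_e}d .
\end{equation}

To deduce the lemma, start from the residual weights $\tilde w^0_{n,m}=w_{n,m}$. Row $n$ has sum $1\le r_n\varepsilon_0$. At level $i$, apply the claim with $h=4^i$ and $a_{n,m}=\tilde w^i_{n,m}/(r_n\varepsilon_i)$, and set
\[
w^i_{n,m}=\min\{\tilde w^i_{n,m},\,r_n\varepsilon_ip^i_{n,m}\},\qquad
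\tilde w^{i+1}_{n,m}=\tilde w^i_{n,m}-w^i_{n,m}.
\]
By \eqref{eq:claim}, row $n$ of $\tilde w^{i+1}$ has sum at most $r_n\varepsilon_i/2=r_n\varepsilon_{i+1}$, so the iteration can continue. At the last level, $2^{i+1}>\sqrt T$. This gives (a)--(d). By Carath\'eodory's theorem, each tree distribution can be supported on at most $N+|\mc E|+1\le N^2$ trees without changing its vertex and link marginals.

It remains to prove the claim. We use $\Lambda\ge2+\log_2N$ throughout.

\subsection{Dual prices}

For $u\in(0,1]$, let $\mc U_m(u)=\{n:a_{n,m}\ge u\}$. A \emph{plan} chooses, for each $m$ and each of the finitely many distinct sets $\mc U_m(u)$, a tree $\mc T_m(u)$ rooted at $m$ with depth at most $16\Lambda^2h$. Define
\[
\mathrm{miss}_n=\sum_m\int_0^1\mb 1\{n\in\mc U_m(u)\setminus\mc T_m(u)\}\,du,\qquad
\mathrm{load}_e=\sum_m\int_0^1\mb 1\{e\in\mc T_m(u)\}\,du .
\]
It suffices to find a random plan for which all the quantities $\mathrm{miss}_n$ and $d\,\mathrm{load}_e/(2\Lambda hb_e)$ have expectation at most $1/2$. Drawing $u$ uniformly then gives \eqref{eq:claim}.

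By the minimax theorem for finite games, we may fix a probability vector $\lambda$ on $\mc N\cup\mc E$, define the prices $y_e=d\lambda_e/(2\Lambda hb_e)$, and look for one plan with
\begin{equation}\label{eq:dual}
\sum_n\lambda_n\mathrm{miss}_n+\sum_ey_e\mathrm{load}_e\le\frac12 .
\end{equation}
For the \emph{scales} $j=0,\dots,3\Lambda+1$, put
\[
\delta_j=2^{j-3\Lambda},\qquad \ell^j_e=1+\lfloor hy_e/\delta_j\rfloor .
\]
There are at most $4\Lambda$ scales, and $\capa(\ell^j)\le1/(2\Lambda\delta_j)$. A path of $\ell^j$-length at most $4\Lambda h$ has at most $4\Lambda h$ links and price at most $4\Lambda\delta_j$.

\subsection{Applying the cut condition at one scale}

Fix $j$ and measure distances with $\ell^j$. We partition $\mc N$ into clusters of diameter at most $4h\log_2N$, colored with at most $\Lambda$ colors, so that clusters of equal color are more than $2h$ apart.

The construction is standard ball growing. For each new color, start with the pool of all uncolored vertices. Pick a pool vertex, and take the least integer $t\ge0$ such that its ball of radius $2h(t+1)$ contains at most twice as many pool vertices as its ball of radius $2ht$. Then $t\le\log_2N$. The pool vertices in the smaller ball form a cluster, and the larger ball is removed from the pool. Repeat until the pool is empty. Each color covers at least half of the uncolored vertices.

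Call a cluster $\mc Q$ \emph{far from} $m$ if $\dist_{\ell^j}(m,\mc Q)\ge h$. Define
\[
\Xi_j(m,u)=\sum_{\mc Q\text{ far from }m}\min\{\delta_j,\lambda(\mc Q\cap\mc U_m(u))\}.
\]
We show that
\begin{equation}\label{eq:scale}
\sum_m\int_0^1\Xi_j(m,u)\,du\le\frac4{\varepsilon\sqrt h}=\frac1{144\Lambda^2}.
\end{equation}

Let $\ell^{\mc Q}$ equal $\ell^j$ on links that have an endpoint at distance less than $h$ from $\mc Q$, and equal $1$ elsewhere. A path leaving $\mc Q$ keeps its length until it first reaches distance at least $h$. Hence $\dist_{\ell^{\mc Q}}(m,\mc Q)\ge h$ whenever $\mc Q$ is far from $m$. A vertex is at distance less than $h$ from at most one cluster of each color, so
\begin{equation}\label{eq:sumcap}
\sum_{\mc Q}\capa(\ell^{\mc Q})\le2\Lambda\,\capa(\ell^j)\le1/\delta_j .
\end{equation}

Form a random set $\mc R\subseteq\mc Q$ by including each $n$ independently with probability $\min\{1,\lambda_n/\delta_j\}$. It meets a given set $\mc U$ with probability at least
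\[
1-e^{-\lambda(\mc Q\cap\mc U)/\delta_j}\ge\tfrac12\min\{1,\lambda(\mc Q\cap\mc U)/\delta_j\}.
\]
Taking $\mc U=\mc U_m(u)$ and integrating, with an empty maximum read as zero, gives
\[
\int_0^1\min\{\delta_j,\lambda(\mc Q\cap\mc U_m(u))\}\,du\le2\delta_j\,\E\max_{n\in\mc R}a_{n,m}.
\]
Sum over the agents $m$ from which $\mc Q$ is far, and apply the cut condition to $(\ell^{\mc Q},h,\mc R)$. The contribution of $\mc Q$ to \eqref{eq:scale} is at most
\[
2\delta_j\,\frac{\E|\mc R|+\capa(\ell^{\mc Q})}{\varepsilon\sqrt h}\le\frac{2\big(\lambda(\mc Q)+\delta_j\capa(\ell^{\mc Q})\big)}{\varepsilon\sqrt h}.
\]
Summing over $\mc Q$ and using \eqref{eq:sumcap} proves \eqref{eq:scale}.

\subsection{Building the trees}

Fix $m$ and $u$, and write $\mc U=\mc U_m(u)$. Discard $n\in\mc U$ if, at some scale $j$, its cluster $\mc Q$ is far from $m$ and $\lambda(\mc Q\cap\mc U)<\delta_j$. The discarded agents have total $\lambda$-weight at most $\sum_j\Xi_j(m,u)$. Call the remaining agents of $\mc U$ \emph{survivors}.

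At each scale, give every cluster that contains a survivor a \emph{hub}. The hub is one of its survivors if the cluster is far from $m$, and is $m$ otherwise. Take the union of $\{m\}$ and the following paths.
\begin{itemize}
\item Join each survivor to the hub of its scale-$0$ cluster by an $\ell^0$-shortest path.
\item Let $\mc Q$ be a far cluster of scale $j$ that contains a survivor. Then $\delta_j\le\lambda(\mc Q\cap\mc U)\le1$, so $j\le3\Lambda$. Join the hub $n$ of $\mc Q$ to the hub of the scale-$(j+1)$ cluster of $n$ by an $\ell^{j+1}$-shortest path.
\end{itemize}
Each path has length at most $4h\log_2N+h\le4\Lambda h$ at its own scale. Following the hubs from any of these paths reaches $m$ after at most $4\Lambda$ paths in total. A breadth-first tree of the union, rooted at $m$, therefore has depth at most $16\Lambda^2h$ and contains all survivors. Let $\mc T_m(u)$ be this tree.

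A path of the first kind has price at most $4\Lambda\delta_0$. A path of the second kind has price at most $8\Lambda\delta_j$, and its cluster $\mc Q$ contributes exactly $\delta_j$ to $\Xi_j(m,u)$. By \eqref{eq:scale}, the left side of \eqref{eq:dual} is at most
\[
4\Lambda N^2\delta_0+(1+8\Lambda)\cdot\frac{4\Lambda}{144\Lambda^2}\le\frac14+\frac14 .
\]
This proves the claim and the lemma. \qed

\section{Proof of Theorem \ref{th:ach}}\label{app:ach}

Constants in this appendix depend only on $\kappa$. There are at most $\Lambda$ levels, and the cut condition implies $r_n\ge1$.

\subsection{Dropped packets}

A packet with its header has at most $(\kappa+7)\Lambda d/q$ bits. In one frame, link $e$ can therefore carry $\lfloor12\Lambda b_eq/d\rfloor\ge U_e$ packets, where $U_e=6\Lambda b_eq/d\ge6\Lambda$.

Consider the ideal execution in which nothing is dropped. The number of packets that cross $e$ in a given frame is a sum of independent indicators, which do not depend on the data. For each rooted tree containing $e$, only one launch frame leads to a crossing in the given frame. By Lemma~\ref{lem:trees}(b), the mean is at most
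\[
\sum_iFq\,\pi_i\,\Lambda4^ib_e/d\le U_e/6 .
\]
A sum of independent indicators with mean at most $U/6$ is at least $U$ with probability at most $2^{-U}$ \cite[Theorem 4.4]{mu}. Thus the real and ideal executions differ with probability at most $N^2T2^{-6\Lambda}\le1/T$. Since $|\Reg_n(T)|\le BLT$, their expected regrets differ by at most $2BL$. In the strongly convex case $B\le2L/\mu$, so this term is within both claimed bounds. From now on we analyze the ideal execution.

\subsection{The estimates}

Fix $n$ and omit it from $\mb X_{n,s}$, $\widehat{\mb G}^i_{n,s}$ and $\eta_n$. Let $\E_s$ denote expectation given everything up to the data of step $s$, but not the sampling of that step. Then $\mb X_s$ is fixed under $\E_s$. Each packet $(m,a)$ enters \eqref{eq:est} independently with probability $\pi_ip^i_{n,m}$. Assumptions (iii) and (iv) and Lemma~\ref{lem:trees}(c) give
\begin{align*}
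\|\E_s\widehat{\mb G}^i_s\|&\le\alpha_i:=2Lr_n\varepsilon_i,\\
\E_s\|\widehat{\mb G}^i_s-\E_s\widehat{\mb G}^i_s\|^2&\le L^2\sum_{m:\,p^i_{n,m}>0}\frac{(w^i_{n,m})^2}{\pi_ip^i_{n,m}}\le\sigma_i^2:=\frac{L^2r_n^2\varepsilon_i^2}{\pi_i}.
\end{align*}
Write $\bar f_s=\sum_mw_{n,m}f_{m,s}$, $\widehat{\mb G}_s=\sum_i\widehat{\mb G}^i_s$ and $\bar{\mb G}_s=\E_s\widehat{\mb G}_s$. By Lemma~\ref{lem:trees}(d),
\begin{equation}\label{eq:bias}
\|\nabla\bar f_s(\mb X_s)-\bar{\mb G}_s\|\le\frac{Lr_n\varepsilon_0}{\sqrt T}+\frac LT=:\beta=O\Big(\frac{L\Lambda^2r_n}{\sqrt T}\Big).
\end{equation}
Let $J=1+\lfloor\log_2(T+\max_i\Delta_i)\rfloor=O(\Lambda)$. Since $\Delta_i=O(\Lambda^44^i)$, $1/\pi_i=O(\Lambda^34^i)$ and $\varepsilon_i^2=O(\Lambda^44^{-i})$,
\begin{equation}\label{eq:V}
V:=\Big(\sum_i\sqrt{8\Delta_i\alpha_i^2+4J\sigma_i^2}\Big)^2=O(L^2\Lambda^{10}r_n^2).
\end{equation}

\subsection{The anchored update}

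Consider a run of \eqref{eq:upd} for $T_0\le T$ steps. We show that there is a random variable $Y$ with $\E Y\le\eta T_0V$ such that
\begin{equation}\label{eq:run}
\sum_{s=1}^{T_0}\langle\bar{\mb G}_s,\mb X_s-\mb U\rangle\le\frac J\eta\|\mb X_0-\mb U\|^2+Y\qquad\text{for all }\mb U\in\mc X .
\end{equation}

For the analysis only, continue the recursion until $T_1=T_0+\max_i\Delta_i$, with $\widehat{\mb G}^i_s=\mb 0$ for $s>T_0$. The projection inequality gives
\begin{align*}
2\eta\sum_i\langle\widehat{\mb G}^i_{t-\Delta_i},\mb X_t-\mb U\rangle
&\le2\sum_{j\in\mc J_t}\langle\mb X_{t-2^j}-\mb X_t,\mb X_t-\mb U\rangle\\
&=\sum_{j\in\mc J_t}\big(\|\mb X_{t-2^j}-\mb U\|^2-\|\mb X_t-\mb U\|^2-\|\mb X_t-\mb X_{t-2^j}\|^2\big).
\end{align*}
A \emph{dyadic interval} is $I=(t-2^j,t]$ with $j\in\mc J_t$. Put $\mb D_I=\mb X_t-\mb X_{t-2^j}$. When we sum over $t\le T_1$, the first two terms telescope separately for each of the at most $J$ values of $j$. Hence
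\begin{equation}\label{eq:tele}
\sum_{i,s}\langle\widehat{\mb G}^i_s,\mb X_{s+\Delta_i}-\mb U\rangle\le\frac J{2\eta}\|\mb X_0-\mb U\|^2-\frac1{2\eta}\sum_{I\subseteq(0,T_1]}\|\mb D_I\|^2 .
\end{equation}

The interval $(s,s+\Delta_i]$ is partitioned by its maximal dyadic subintervals, with at most two of each length. Let $\mc P^i_I$ be the set of $s\in\{1,\dots,T_0\}$ for which $I$ is one of them. Put $\mb H^i_I=\sum_{s\in\mc P^i_I}\widehat{\mb G}^i_s$ and $\mb H_I=\sum_i\mb H^i_I$. Then
\[
\sum_{i,s}\langle\widehat{\mb G}^i_s,\mb X_s-\mb X_{s+\Delta_i}\rangle=-\sum_I\langle\mb H_I,\mb D_I\rangle\le\sum_I\Big(\frac\eta2\|\mb H_I\|^2+\frac1{2\eta}\|\mb D_I\|^2\Big).
\]
Adding this to \eqref{eq:tele} cancels the movement terms:
\begin{equation}\label{eq:path}
\sum_s\langle\widehat{\mb G}_s,\mb X_s-\mb U\rangle\le\frac J{2\eta}\|\mb X_0-\mb U\|^2+\frac\eta2\sum_I\|\mb H_I\|^2 .
\end{equation}

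Let $I$ have length $2^j$. If $s\in\mc P^i_I$, then $(s,s+\Delta_i]$ contains $I$ but not its dyadic sibling. This confines $s$ or $s+\Delta_i$, according to the side of the sibling, to $2^j$ values. Thus $|\mc P^i_I|\le2^j$. Separating conditional means from martingale differences gives
\[
\E\|\mb H^i_I\|^2\le2|\mc P^i_I|\,(2^j\alpha_i^2+\sigma_i^2).
\]
For each length $2^j\le\Delta_i$, the numbers $|\mc P^i_I|$ sum to at most $2T_0$, and longer intervals do not occur. Therefore $\sum_I\E\|\mb H^i_I\|^2\le T_0(8\Delta_i\alpha_i^2+4J\sigma_i^2)$. Minkowski's inequality yields $\sum_I\E\|\mb H_I\|^2\le T_0V$.

Finally, let $\mb N_s=\widehat{\mb G}_s-\bar{\mb G}_s$. For every $\mb U$,
\[
-\sum_s\langle\mb N_s,\mb X_s-\mb U\rangle\le\sum_s\langle\mb N_s,\mb X_0-\mb X_s\rangle+\frac\eta2\Big\|\sum_s\mb N_s\Big\|^2+\frac1{2\eta}\|\mb X_0-\mb U\|^2 .
\]
The first term on the right has mean zero, and $\E\|\sum_s\mb N_s\|^2\le T_0(\sum_i\sigma_i)^2\le T_0V$. Adding this inequality to \eqref{eq:path} proves \eqref{eq:run}.

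\subsection{Regret bounds}

For convex losses, take $T_0=T$ and $\eta=B\sqrt{J/(TV)}$. By \eqref{eq:bias}--\eqref{eq:run},
\[
\E\,\Reg_n(T)\le2B\sqrt{JTV}+BT\beta=O(BL\Lambda^6r_n\sqrt T).
\]

For $\mu$-strongly convex losses, \eqref{eq:bias} and Young's inequality give
\begin{equation}\label{eq:sc}
\bar f_s(\mb X_s)-\bar f_s(\mb U)\le\langle\bar{\mb G}_s,\mb X_s-\mb U\rangle+\frac{\beta^2}\mu-\frac\mu4\|\mb X_s-\mb U\|^2 .
\end{equation}
In the epoch that starts at step $2^k$, take $\eta=8J/(\mu2^k)$ and apply \eqref{eq:run}. Then $\E Y\le8JV/\mu$, and the first term on the right of \eqref{eq:run} is $\frac\mu42^{k-1}\|\mb X_0-\mb U\|^2$. For $k=0$, this term is at most $L^2/(2\mu)$. For $k\ge1$, the point $\mb X_0$ is the average of the $2^{k-1}$ outputs of the preceding epoch. By convexity, the negative terms of \eqref{eq:sc} from that epoch absorb it, for every $\mb U$. There are at most $\Lambda$ epochs, so
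\[
\E\,\Reg_n(T)\le\frac{L^2/2+8\Lambda JV+T\beta^2}\mu=O\Big(\frac{L^2}\mu\Lambda^{12}r_n^2\Big).
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{th:conv}}\label{app:conv}

All keys will equal the first basis vector $\mb e_1$. Write $\gamma=\gamma(\mb r)$ and
\[
\bar w_{n,m}=\frac{w_{n,m}}{r_n},\qquad
\bar{\mb v}_{n,t}=\sum_m\bar w_{n,m}\mb v_{m,t},\qquad
\mb S_n=\sum_{t=1}^T\bar{\mb v}_{n,t}.
\]

\begin{lemma}\label{lem:adv}
Consider any protocol whose outputs are vectors $\mb x_{n,t}\in\mathbb R^d$. There are a nonempty set $\mc R\subseteq\mc N$ and an adversary with $\|\mb v_{m,t}\|\le1$ such that
\begin{equation}\label{eq:adv}
\sum_{n\in\mc R}\langle\bar{\mb v}_{n,t},\mb x_{n,t}\rangle=0\ \text{ for all }t,\qquad
\frac1{|\mc R|}\sum_{n\in\mc R}\E\|\mb S_n\|\ge c_0\Lambda^{-3/2}\gamma\sqrt T,
\end{equation}
where $c_0>0$ is an absolute constant.
\end{lemma}

We first deduce the theorem. For linear attention, apply the lemma with $\mb x_{n,t}=\mb X_{n,t}\mb e_1$. The best comparator of agent $n$ has loss $-r_n\|\mb S_n\|$, so
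\[
\sum_{n\in\mc R}\frac{\Reg_n(T)}{r_n}=\sum_{n\in\mc R}\|\mb S_n\| .
\]
For the other two models, take $\mb x_{n,t}=\mb X_{n,t}\mb e_1/r_n$ and ignore the term $\|\mb v\|^2/2$ of DeltaNet, which cancels in the regret. Agent $n$ has loss at least $-r_n^2\sum_t\langle\bar{\mb v}_{n,t},\mb x_{n,t}\rangle$. The comparator $r_n\mb S_n\mb e_1^\top/T$ lies in $\mc X$ and has loss $-r_n^2\|\mb S_n\|^2/(2T)$. Hence
\[
\sum_{n\in\mc R}\frac{\Reg_n(T)}{r_n^2}\ge\sum_{n\in\mc R}\frac{\|\mb S_n\|^2}{2T}.
\]
Both claims follow from \eqref{eq:adv} by averaging over $\mc R$, with Jensen's inequality in the second case. The rest of this appendix proves Lemma~\ref{lem:adv}.

\subsection{Balancing the cut}

Let $(\ell,h,\mc R_0)$ attain \eqref{eq:gamma}. Assign each $m\in\mc S$ to a receiver $j\in\mc R_0$ that maximizes $\bar w_{j,m}$. Let $\mc S_j$ be the set assigned to $j$, and let $a_j=\sum_{m\in\mc S_j}\bar w_{j,m}$. Order these numbers as $a_{(1)}\ge a_{(2)}\ge\cdots$. Since $\sum_{k\le N}1/k\le\Lambda$, some index $R$ satisfies $Ra_{(R)}\ge\sum_ja_j/\Lambda$. Let $\mc R$ consist of the first $R$ receivers, and put
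\[
\theta=a_{(R)}>0,\qquad\zeta=\ln(1+200T^{3/2})\in[1,3\Lambda],\qquad
\tau=\frac{hR}{1152\,(\capa(\ell)+R\zeta)} .
\]
Then
\begin{equation}\label{eq:theta}
\theta^2\tau\ge\frac{h(R\theta)^2}{1152\,\zeta\,(R+\capa(\ell))^2}\ge\frac{\gamma^2}{3456\,\Lambda^3}.
\end{equation}
It therefore suffices to make the average of $\E\|\mb S_n\|$ at least a constant times $\rho:=\theta\sqrt{T\tau}$.

Suppose first that $1/r_n\ge\theta\sqrt\tau$ for some $n\in\mc N$. In this case use $\{n\}$ in place of $\mc R$. At step $t$, give all agents the same unit value, orthogonal to $\mb x_{n,t}$ and with nonnegative inner product with $\sum_{s<t}\bar{\mb v}_{n,s}$. This is possible because $d\ge2$. Then $\|\mb S_n\|\ge\sqrt T/r_n\ge\rho$, as required.

From now on, assume that $1/r_n<\theta\sqrt\tau$ for all $n$. For $j\in\mc R$ we have $\theta\le a_j\le1/r_j$. Thus $\tau>1$, and so $h\ge2$. For $n,j\in\mc R$, define $M_{n,j}=(\theta/a_j)\sum_{m\in\mc S_j}\bar w_{n,m}$. The assignment rule and the present assumption give
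\begin{equation}\label{eq:M}
M_{j,j}=\theta,\qquad0\le M_{n,j}\le\theta,\qquad\sum_jM_{n,j}\le\theta\sqrt\tau .
\end{equation}

\subsection{The adversary}

Put $\sigma=\rho/T$, so that $\rho\sigma=\theta^2\tau$. On $(\mathbb R^d)^{\mc R}$, consider the smooth, strictly convex functions
\[
\Phi(\mb z)=\sum_{n\in\mc R}\sqrt{\rho^2+\|\mb z_n\|^2},\qquad
\Psi(\mb u)=\sum_{j\in\mc R}\sqrt{\sigma^2+\|\mb u_j\|^2}.
\]
The adversary keeps a private state $\mb z$, initially zero. It plays $\lfloor T/h\rfloor$ epochs of $h$ steps, which cover at least $T/2$ steps, and uses zero values afterwards. At the start of each epoch, it adds to every $\mb z_n$ an independent uniform point of the ball of radius $\nu=\rho/(200T)$.

In step $t$, let $\mb P_j$ be the orthogonal projection onto the orthogonal complement of $\sum_{n\in\mc R}M_{n,j}\mb x_{n,t}$. Let $\mb A$ be the block matrix with blocks $\mb A_{n,j}=M_{n,j}\mb P_j$. The adversary computes
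\[
\mb u=\mb A^\top\nabla\Phi(\mb z),\qquad \mb g=\nabla\Psi(\mb u),\quad\text{that is,}\quad\mb g_j=\frac{\mb u_j}{\sqrt{\sigma^2+\|\mb u_j\|^2}} .
\]
For $j\in\mc R$, every $m\in\mc S_j$ receives the value $(\theta/a_j)\mb g_j$, which has norm at most one. All other agents receive zero. Since $\mb P_j\mb g_j=\mb g_j$, we have $\bar{\mb v}_{n,t}=\sum_jM_{n,j}\mb g_j=(\mb{Ag})_n$ for $n\in\mc R$. Moreover,
\[
\sum_{n\in\mc R}\langle\bar{\mb v}_{n,t},\mb x_{n,t}\rangle=\sum_j\Big\langle\mb g_j,\sum_nM_{n,j}\mb x_{n,t}\Big\rangle=0,
\]
which is the first part of \eqref{eq:adv}. The state is then replaced by
\[
\Gamma_{\mb A}(\mb z)=\mb z+\mb{Ag}=\mb z+\mb A\nabla\Psi\big(\mb A^\top\nabla\Phi(\mb z)\big).
\]
By convexity of $\Phi$,
\begin{equation}\label{eq:gain}
\Phi(\Gamma_{\mb A}(\mb z))-\Phi(\mb z)\ge\langle\mb u,\mb g\rangle=\sum_j\frac{\|\mb u_j\|^2}{\sqrt{\sigma^2+\|\mb u_j\|^2}}\ge0 .
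\end{equation}

\subsection{Expansion of volume}

For fixed $\mb A$, the map $\Gamma_{\mb A}$ is injective. Indeed, suppose that $\Gamma_{\mb A}(\mb z)=\Gamma_{\mb A}(\mb z')$. Taking the inner product of the difference with $\nabla\Phi(\mb z)-\nabla\Phi(\mb z')$ gives
\[
\langle\nabla\Phi(\mb z)-\nabla\Phi(\mb z'),\mb z-\mb z'\rangle+\langle\mb u-\mb u',\nabla\Psi(\mb u)-\nabla\Psi(\mb u')\rangle=0 .
\]
Both terms are nonnegative, and the first is positive unless $\mb z=\mb z'$.

The Jacobian determinant of $\Gamma_{\mb A}$ is $\chi=\det(\mb I+\mb{ADA}^\top\mb H)$, where $\mb D=\nabla^2\Psi(\mb u)$ and $\mb H=\nabla^2\Phi(\mb z)$. Since
\[
\chi=\det(\mb I+\mb H^{1/2}\mb{ADA}^\top\mb H^{1/2})=\det(\mb I+\mb D^{1/2}\mb A^\top\mb{HAD}^{1/2}),
\]
it is at least one, and it is nondecreasing in each of $\mb D$ and $\mb H$ in the positive semidefinite order.

Let $\mc K=\{j\in\mc R:\|\mb z_j\|\le\rho,\ \|\mb u_j\|\le\sigma\}$. Call a step \emph{quiet} if $|\mc K|\ge R/2$. We claim that
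\begin{equation}\label{eq:exp}
\ln\chi\ge\frac{Rd}{576\,\tau}\qquad\text{in every quiet step.}
\end{equation}
The Hessian of $\mb y\mapsto\sqrt{a^2+\|\mb y\|^2}$ is at least $a^2(a^2+\|\mb y\|^2)^{-3/2}\mb I$, which is at least $\mb I/(3a)$ when $\|\mb y\|\le a$. We may therefore replace $\mb H$ and $\mb D$ by $\mb I/(3\rho)$ and $\mb I/(3\sigma)$ on the blocks in $\mc K$, and by zero elsewhere. Let $\mb A_{\mc K}$ be the principal block submatrix of $\mb A$ on $\mc K$. Put $p=|\mc K|d$, and let $s_1,\dots,s_p$ be the singular values of $\mb A_{\mc K}/\theta$. Then
\[
\chi\ge\prod_{i=1}^p\Big(1+\frac{s_i^2}{9\tau}\Big).
\]
By \eqref{eq:M}, and because each $\mb P_j$ has rank at least $d-1$,
\[
\sum_is_i\ge\frac{\operatorname{tr}\mb A_{\mc K}}\theta\ge\frac p2,\qquad
\sum_is_i^2\le\frac d{\theta^2}\sum_{n,j\in\mc K}M_{n,j}^2\le p\sqrt\tau .
\]
The singular values above $4\sqrt\tau$ thus sum to at most $p/4$. The others sum to at least $p/4$, so their squares sum to at least $p/16$. For these, $s_i^2/(9\tau)\le2$, and $\ln(1+x)\ge x/2$ on $[0,2]$. Hence $\ln\chi\ge p/(288\tau)$, which proves \eqref{eq:exp}.

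\subsection{Counting quiet steps}

Consider one epoch. Condition on all the randomness of the protocol and on everything that happened before the epoch. The epoch is then a function of the initial perturbation $\boldsymbol\xi$, which is uniform on a product $\Omega$ of $R$ balls of radius $\nu$.

We first use the simulation argument of \cite{hwz}. Let $\varphi(m)=\dist_\ell(m,\mc R_0)$. Since $h\ge2$, all agents with $\varphi<h$ receive zero values. In step $i$ of the epoch, \emph{record} the message from $m'$ to its neighbor $m$ if
\[
\varphi(m)<h-i<\varphi(m').
\]
Link $e$ is recorded at most $\ell_e-1$ times, so the record is a string of fixed length at most $d\cdot\capa(\ell)$.

The record determines the state, at the start of step $i$, of every agent with $\varphi\le h-i$. For $i=1$ this holds by the conditioning. If it holds for $i$, then the step-$i$ messages of these agents are determined, since their values are zero. Every other step-$i$ message to an agent with $\varphi\le h-i-1$ is recorded, which completes the induction. In particular, the record determines all outputs of $\mc R$ during the epoch, and hence all $h$ matrices $\mb A$.

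The records partition $\Omega$ into at most $2^{d\cdot\capa(\ell)}$ measurable cells. On each cell, the map from $\boldsymbol\xi$ to the final state of the epoch is the restriction of a fixed composition of a translation and maps $\Gamma_{\mb A}$. This composition is smooth and injective, with Jacobian determinant $\prod_{i\le h}\chi_i$.

By \eqref{eq:M}, each $\mb z_n$ moves by at most $h\theta\sqrt\tau\le200T^{3/2}\nu$ during the $h$ steps. The image of every cell therefore has volume at most $e^{Rd\zeta}\operatorname{vol}(\Omega)$. Changing variables on each cell and summing gives
\[
\E\prod_{i\le h}\chi_i\le2^{d\cdot\capa(\ell)}e^{Rd\zeta}.
\]
By Jensen's inequality, $\E\sum_i\ln\chi_i\le d(\capa(\ell)+R\zeta)$. All the terms $\ln\chi_i$ are nonnegative. By \eqref{eq:exp}, the expected number of quiet steps in the epoch is therefore at most
\[
\frac{576\,\tau\,(\capa(\ell)+R\zeta)}R=\frac h2 .
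\]
So the total number $Q$ of steps in all epochs that are not quiet satisfies $\E Q\ge T/4$.

\subsection{Growth of the potential}

Initially $\Phi=R\rho$. By \eqref{eq:gain}, only the perturbations can decrease $\Phi$, and they change it by at most $RT\nu=R\rho/200$ in total. In a step that is not quiet, at least one of the following holds.
\begin{itemize}
\item More than $R/4$ indices have $\|\mb z_j\|>\rho$. Then $\Phi(\mb z)\ge R\rho+(\sqrt2-1)R\rho/4\ge R\rho+R\rho/10$.
\item More than $R/4$ indices have $\|\mb u_j\|>\sigma$. Then, by \eqref{eq:gain}, the step increases $\Phi$ by at least $R\sigma/(4\sqrt2)\ge R\rho/(10T)$.
\end{itemize}
Either the first case occurs at least once, or the second occurs $Q$ times. Since $Q\le T$, in both situations the final state satisfies
\[
\Phi(\mb z)-R\rho\ge R\rho\Big(\frac Q{10T}-\frac1{200}\Big).
\]
Also, $\Phi(\mb z)-R\rho\le\sum_n\|\mb z_n\|$, and $\|\mb z_n-\mb S_n\|\le\rho/200$ at the end. Therefore
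\[
\frac1R\sum_{n\in\mc R}\E\|\mb S_n\|\ge\rho\Big(\frac1{40}-\frac1{100}\Big)\ge\frac\rho{70}.
\]
With \eqref{eq:theta}, this proves Lemma~\ref{lem:adv} and Theorem~\ref{th:conv}. \qed

\section{Proof of Corollary \ref{cor:ex}}\label{app:ex}

Write $K=K(\mb W)$.

(a) For $\mb r=\mb 1$, the sum in \eqref{eq:gamma} is at most $\min\{|\mc R|,K\}\le\sqrt{|\mc R|K}$. A cut with $h\le2D$ thus has value at most $\sqrt{2D}$. If $h>2D$ and $\mc S$ is nonempty, some path of at most $D$ links has $\ell$-length at least $h$. Then $\capa(\ell)\ge hb/(2d)$, so $|\mc R|+\capa(\ell)\ge\sqrt{2|\mc R|hb/d}$. The value of the cut is at most $\sqrt{Kd/b}$. The regret bound follows from Theorem~\ref{th:ach}.

(b) Here $K=N/s\ge2$ and $D\le3$, so (a) gives $\gamma(\mb 1)^2=O(Kd/b)$. Choose $R=\lceil K/2\rceil\le K$ distinct receivers at random in one clique. A given agent of the other clique is of interest to none of them with probability at most $(1-2/K)^R\le1/e$. Hence, for some choice of $\mc R$,
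\[
\sum_m\max_{n\in\mc R}w_{n,m}\ge(1-1/e)K/2\ge0.3K .
\]
Give the bridge length $h=\lceil Rd/b\rceil\le T$ and all other links length one. The far side contains the other clique, and $\capa(\ell)\le R$. Thus
\[
\gamma(\mb 1)\ge\frac{0.3K\sqrt{Rd/b}}{2R}\ge0.15\sqrt{Kd/b}.
\]
Corollary~\ref{cor:region} completes the proof. \qed

\end{document}
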